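\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}

\title{Two Looks Are Enough:\\ Optimal Encoding-Error Bounds for Bilateral Matrix Sketching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bilateral sketch rebuilds an $m\times n$ matrix $A=PQ^\top$ from a few of its rows and columns. Zhang, Liu, Zhang, Xiong, Xing and Ye bounded its Frobenius error through the errors $e^r,e^c$ of encoding $P$ and $Q$ by $k$ representatives. Their bound grows with the largest cluster size $T\ge\max(m,n)/k$ and with the pseudo-inverse of the sampled intersection. How small can the error really be? From the same rows and columns, we obtain a CUR decomposition whose bound is their first term divided by $T$, with no pseudo-inverse term. If cluster labels and distances are known, $\OO(k)$ rows and columns give error $\OO(\sqrt{e^re^c/k})$, the best possible worst-case order at that rank. If we know only a bound $\theta$ on the squared row norms of $P$ and $Q$, two rounds of $\OO(s)$ rows and columns give squared error $\OO(\sum_t\min\{\sigma_t(A)^2,\theta^2mn/s^2\})$. In particular, when the optimal $k$-means errors are at most $\eta\theta m$ and $\eta\theta n$, the mean squared error is $\OO(\theta^2(\eta/s+k/s^2))$. No number of rounds improves this rate, while a single round incurs $\Omega(\theta^2/s)$ even when $\eta=0$. The bounds contain no logarithms, coherence parameters or condition numbers, and the running times are linear in $m+n$.
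\end{abstract}

\section{Introduction}

Low-rank sketches replace a large matrix by thin factors that are cheap to store and apply. Most algorithms with guarantees read all $mn$ entries to compute them. When that is too expensive, one reads $k$ columns $C$ and $k$ rows $R$, with intersection $W$, and extrapolates, for instance by the pseudo-skeleton $CW^\dagger R$.

Zhang \emph{et al.}\ \cite{cabs} related this extrapolation to vector quantization. Write $A=PQ^\top$ and use the sampled rows of $P$ and $Q$ as code-vectors, with encoding errors $e^r,e^c$ and largest cluster size $T$. Their main theorem states that, for a data-dependent constant $\theta$,
\begin{equation}\label{eq:old}
\|A-CW^\dagger R\|_F\le\sqrt{6k\theta}\,T^{3/2}\sqrt{e^r+e^c}+k\theta T\|W^\dagger\|_F\sqrt{e^re^c}.
\end{equation}
It led them to cascaded bilateral sampling (CABS), in which a uniform pilot sample guides a second sample. However, $T$ grows linearly with the dimensions, and $\|W^\dagger\|_F$ can be arbitrarily large.

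What is the true dependence of the sketching error on the encoding errors, and how much does a second look help? We answer this at three levels of knowledge. Given only $C$ and $R$, a different core divides the first term of (\ref{eq:old}) by $T$ and removes the second. Given also the cluster labels and distances, $k$ more rows and columns reduce the whole bound to $\OO(\sqrt{e^re^c/k})$ (Theorem~\ref{th:enc}). Given no encoding at all, a two-look cascade achieves a bound in terms of the \emph{best} encoding of any bounded embedding (Theorem~\ref{th:two}). Lower bounds show that the second look is necessary for this rate, and that further looks do not improve it (Theorem~\ref{th:low}).

\section{Related Work}

\subsection{Quadratic-Cost Algorithms}

Let $A_{(k)}$ be a best rank-$k$ approximation of $A$. Sampling by squared norms approaches its error up to an additive multiple of $\|A\|_F$ \cite{fkv}, and resampling by the norms of the residual reduces that term \cite{drvw}. CUR decompositions with $\OO(k/\epsilon)$ rows and columns attain relative error $1+\epsilon$ \cite{bw}, and some $k\times k$ skeleton has error at most $(k+1)\|A-A_{(k)}\|_F$ \cite{zo}. See \cite{ekn} for a recent survey. On a general matrix, these methods read every entry in order to choose the sample.

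\subsection{Linear-Cost Algorithms}

For positive semi-definite matrices, the Nystr\"om error is controlled by the quantization error of the landmarks \cite{ztk,og}, and relative error is possible in sublinear time \cite{mw}. These results depend on semi-definiteness.

For rectangular matrices, the closest later result to (\ref{eq:old}) that we know is due to Cai, Chow and Xi \cite[Theorem~2.3]{ccx}, building on \cite{cnx}. It bounds the entries of $A-CW^\dagger R$ by two terms linear in the covering radii of the landmarks, plus a product term proportional to $\|W^\dagger\|$. They also analyze a more stable one-sided variant. Theorem~\ref{th:enc}(b) has neither linear terms nor a pseudo-inverse, and it decreases further with the sample size.

Without landmarks, uniform sampling succeeds on incoherent matrices \cite{cd,xjz}. Without incoherence, Foygel and Srebro \cite[Remark~3]{fs} recover a matrix of max-norm at most $\theta$ to mean squared error $\epsilon\theta^2$ from $\OO((m+n)\epsilon^{-1}\log^3(1/\epsilon))$ random entries. Krishnamurthy and Singh \cite{ks} estimate column norms in a first pass and sample entries accordingly in a second. In both guarantees the squared error decays at best inversely with the budget, even for exactly low-rank inputs. Under the assumption of \cite{fs}, Theorem~\ref{th:two} never needs more than $\OO((m+n)/\epsilon)$ entries, and for rank $k$ it needs only $\OO((m+n)\sqrt{k/\epsilon})$.

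\section{Theoretic Analysis of Sketching from an Encoding}

\subsection{Sharp Error Bounds}

Let $A=PQ^\top\in\mathbb{R}^{m\times n}$, where the rows $p_i$ of $P$ and $q_j$ of $Q$ have any dimension and satisfy $\|p_i\|^2,\|q_j\|^2\le\theta$. The least possible $\theta$ over all such embeddings is the max-norm of $A$. Take arbitrary sets $\I\subseteq[m]$ and $\J\subseteq[n]$ of size $k$, and put $C=A_{[:,\J]}$, $R=A_{[\I,:]}$, $W=A_{[\I,\J]}$. For cluster labels $f:[m]\to\I$ and $g:[n]\to\J$, the encoding distances and encoding errors are
\[
a_i=\|p_i-p_{f(i)}\|,\qquad b_j=\|q_j-q_{g(j)}\|,\qquad e^r=\sum\nolimits_ia_i^2,\qquad e^c=\sum\nolimits_jb_j^2 .
\]
The largest cluster size $T$ satisfies $m,n\le kT$. Running times count real arithmetic operations and random draws, with the usual cost for an SVD. We fix $c_0=6\cdot10^4$ and make no attempt to optimize constants.

\begin{theorem}\label{th:enc}
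\emph{(a)} From $C$ and $\I$ one can compute, in $\OO(mk^2)$ time, a core $U\in\mathbb{R}^{k\times k}$ such that, for all embeddings and all labels simultaneously,
\begin{equation}\label{eq:a}
\|A-CUR\|_F^2\le6\theta(ne^r+me^c)\le6k\theta T(e^r+e^c).
\end{equation}
\emph{(b)} Suppose that the labels $f,g$ and distances $a_i,b_j$ are given, but not $P$ or $Q$. For any integer $s\ge1$, by reading $C$, $R$, and $s$ further rows and $s$ further columns chosen non-adaptively, one can compute a factored matrix $\hat A$ of rank at most $2k+s$ with
\begin{equation}\label{eq:b}
\E\|A-\hat A\|_F^2\le c_0\,\frac{e^re^c}{s}.
\end{equation}
The expected time is $\OO((m+n)(k+s^6))$.

\noindent\emph{(c)} Both orders are optimal. If $k\ge2$ and $m,n\ge2k$, every estimate based on $\I,\J,C,R$ has squared error at least $\frac12\theta(ne^r+me^c)>0$ on some input. If $m,n\ge2r+k$, there is an input on which every matrix of rank at most $r$ has squared error at least $e^re^c/(4r)>0$.
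\end{theorem}

The proof is in Section~\ref{s:p1}. In \cite{cabs}, $\theta$ is a squared Lipschitz constant of the inner product on the data. The proof of (\ref{eq:a}) uses only that property, so (\ref{eq:a}) also holds with their $\theta$. Its square root is exactly the first term of (\ref{eq:old}) divided by $T$. Since $e^r\le4\theta m$ and $e^c\le4\theta n$, we have $e^re^c\le2\theta(ne^r+me^c)$. Thus (\ref{eq:b}) with $s=k$ gains at least a further factor of order $k$ over (\ref{eq:a}), and more as the encodings improve.

The reconstruction has to be changed to obtain such bounds. For $A=\left(\begin{smallmatrix}\delta&1\\1&0\end{smallmatrix}\right)$ and $\I=\J=\{1\}$, the error of $CW^\dagger R$ is $1/\delta$, while $\theta,e^r,e^c$ stay bounded as $\delta\to0$. For $CW^\dagger R$ itself, a remark in Section~\ref{s:p1} removes a factor $T$ from both terms of (\ref{eq:old}).

\subsection{Sampling by Encoding Distances}

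Part (b) starts from the mixed difference
\begin{equation}\label{eq:E}
E_{ij}=A_{ij}-A_{f(i)j}-A_{ig(j)}+A_{f(i)g(j)}=\langle p_i-p_{f(i)},\,q_j-q_{g(j)}\rangle ,
\end{equation}
which is the remainder of Boolean-sum interpolation \cite{gordon}. The matrix $A-E$ is determined by $C,R,f,g$, so only $E$ must be sketched. We sample its rows and columns in proportion to $a_i^2$ and $b_j^2$, the weights of $k$-means++ \cite{av}, and apply the following result.

\begin{prop}\label{pr:pilot}
Suppose $M_{ij}=\langle x_i,y_j\rangle$ for unknown vectors with known bounds $\|x_i\|\le a_i$ and $\|y_j\|\le b_j$. The routine $\mathtt{pilot}(M,a,b,s)$ of Section~\ref{s:pilot} reads at most $s$ rows and $s$ columns of $M$, non-adaptively. In expected time $\OO((m+n)s^6)$ it returns a factored matrix $\hat M$ of rank at most $s$ with
\[
\E\|M-\hat M\|_F^2\le c_0\|a\|^2\|b\|^2/s .
\]
\end{prop}

Hence upper bounds on the encoding distances can replace their exact values in (\ref{eq:b}). For a kernel matrix whose feature maps have known Lipschitz constants, distances between the data points provide such bounds.

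\section{A Two-Look Cascade for Unknown Embeddings}

Now suppose that only $\theta>0$ is known. A \emph{look} is a batch of rows and columns, all chosen before any of them is read. We keep the pilot and follow-up pattern of CABS, but change both stages. The first look produces a low-rank pilot $L$, together with estimates of the row and column norms of $A-L$. The second look samples by those estimates, as \cite{drvw} does with exact norms.

\medskip
\noindent\textbf{Algorithm 1 (two-look cascade).} Given an integer $s\ge1$, put $\lambda=\theta^2mn/s^2$ and $\Delta^2=40c_0s\lambda$. Every draw uses fresh randomness.
\begin{enumerate}
\item \emph{First look.} Compute $A^0=\mathtt{pilot}(A,\sqrt\theta\,\mathbf 1,\sqrt\theta\,\mathbf 1,s)$. In the same look, draw Poisson counts $\xi_i\sim\Poi(s/m)$ and $\xi'_j\sim\Poi(s/n)$, and read the rows and columns with positive counts.
\item \emph{Truncation.} Let $L=A^0_{(\ell)}$ for the least $\ell\ge0$ with $\|A^0-A^0_{(\ell)}\|_F\le2\Delta$. Set
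\[
\pi^0_i=\frac sm+\frac{[(LL^\top)^{1/2}]_{ii}}{\sqrt\lambda},\qquad
\rho^0_j=\frac sn+\frac{[(L^\top L)^{1/2}]_{jj}}{\sqrt\lambda}.
\]
\item \emph{Follow-up rates.} Let $\bar L$ be $L$ with entries clipped to $[-\theta,\theta]$, and write $F=A-\bar L$ and $\bar F=\bar L-L$. Draw $\omega_i\sim\Poi(\pi^0_i)$ and $\omega'_j\sim\Poi(\rho^0_j)$, and set
\[
\pi_i=\pi_i^0+\frac1\lambda\sum_j\Big(\frac{\xi'_jF_{ij}^2}{s/n}+\frac{\omega'_j\bar F_{ij}^2}{\rho^0_j}\Big),\qquad
\rho_j=\rho_j^0+\frac1\lambda\sum_i\Big(\frac{\xi_iF_{ij}^2}{s/m}+\frac{\omega_i\bar F_{ij}^2}{\pi^0_i}\Big).
\]
\item \emph{Second look.} Return $\hat A=L+\mathtt{sketching}(A-L,\pi,\rho,\lambda)$.
\end{enumerate}

Step 3 evaluates only terms with positive counts and reads nothing new. The residual $A-L$ may have large entries that a uniform sample would miss. Clipping splits it into a bounded part $F$, which a uniform sample can measure, and a part $\bar F$ that is computable from $L$.

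\subsection{The \texttt{sketching} routine}

The routine $\mathtt{sketching}(D,\pi,\rho,\lambda)$ draws independent counts $N_i\sim\Poi(\pi_i)$ and $N'_j\sim\Poi(\rho_j)$, and reads the corresponding rows and columns of $D$ in one look. Let $\tilde C$ contain $N'_j$ copies of $D_{[:,j]}/\sqrt{\rho_j}$ for each $j$. Let $c_i$ and $d_i$ be the $i$th rows of $\tilde C$ and $D$, written as column vectors. The routine computes
\[
\hat\Sigma=\lambda I+\sum_i\frac{N_i}{\pi_i}c_ic_i^\top,\qquad
\Gamma=\hat\Sigma^{-1}\sum_i\frac{N_i}{\pi_i}c_id_i^\top,\qquad
h_i=\frac{c_i^\top\hat\Sigma^{-1}c_i}{\pi_i},
\]
and returns $\hat D=\operatorname{diag}\big((1+h_i)^{-2}\big)\,\tilde C\,\Gamma$, or zero if no column was drawn. This is ridge regression with the leverage shrinkage of Forster and Warmuth \cite{fw}. Its error is governed by the ridge leverage scores \cite{am}
\[
\tau_i=[DD^\top(DD^\top+\lambda I)^{-1}]_{ii},\qquad\tau'_j=[D^\top D(D^\top D+\lambda I)^{-1}]_{jj}.
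\]

\begin{prop}\label{pr:sketch}
Let $\lambda,\pi_i,\rho_j>0$ satisfy $D_{ij}^2\le\lambda\pi_i\rho_j$ for all $i,j$. Put $\kappa_i=\|D_{[i,:]}\|^2/(\lambda\pi_i)$ and $\kappa'_j=\|D_{[:,j]}\|^2/(\lambda\rho_j)$. Then
\[
\E\|D-\hat D\|_F^2\le5\lambda\sum_i(1+\kappa_i)^4\tau_i+2\lambda\sum_j(1+\kappa'_j)^2\tau'_j .
\]
\end{prop}

An undersampled row is charged only in proportion to its own leverage. We therefore need a moment bound for each $\kappa_i$, rather than a bound on their maximum, and this avoids logarithmic factors.

\subsection{The \texttt{pilot} routine}\label{s:pilot}

We use the following predictor for the cells of an $s\times s$ table $K$ with entries in $[-1,1]$, visited in row-major order. Start with $G=2I_{2s}$. At cell $(u,v)$, let $\hat K_{uv}$ be $G_{u,s+v}$ clipped to $[-1,1]$. Then observe $K_{uv}$, put $e=\{u,s+v\}$, and add
\begin{equation}\label{eq:upd}
S^{-1}-(G_{[e,e]})^{-1},\qquad\text{where } S=\begin{pmatrix}2&K_{uv}\\K_{uv}&2\end{pmatrix},
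\end{equation}
to the $e\times e$ block of $G^{-1}$. This is Gaussian iterative proportional scaling \cite{sk}. Log-determinant potentials are known to give logarithm-free bounds in online matrix prediction \cite{chr,lmht}. We use that idea to extrapolate from whole rows and columns.

The routine $\mathtt{pilot}(M,a,b,s)$ first discards indices with $a_i=0$ or $b_j=0$, where $M$ vanishes. It then proceeds as follows.
\begin{enumerate}
\item Draw $i_1,\dots,i_s$ with probabilities $a_i^2/\|a\|^2$, draw $j_1,\dots,j_s$ with probabilities $b_j^2/\|b\|^2$, and draw $(u,v)$ uniformly from $[s]^2$, all independently. Read the drawn rows and columns.
\item Define $B\in\mathbb{R}^{m\times n}$ implicitly. To evaluate $B_{ij}$, temporarily replace $i_u$ by $i$ and $j_v$ by $j$. Run the predictor on the table $K_{u'v'}=M_{i_{u'}j_{v'}}/(a_{i_{u'}}b_{j_{v'}})$ until it predicts cell $(u,v)$, and set $B_{ij}=a_ib_j\hat K_{uv}$.
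\item With $\pi_i=s^2a_i^2/\|a\|^2$, $\rho_j=s^2b_j^2/\|b\|^2$ and $\lambda=\|a\|^2\|b\|^2/s^2$, compute $\hat B=\mathtt{sketching}(B,\pi,\rho,\lambda)$. Return $\hat M=\hat B_{(s)}$.
\end{enumerate}
Every cell other than $(u,v)$ lies in a row or a column read in step 1. Thus evaluating $B$ requires no further access to $M$. Propositions~\ref{pr:pilot} and~\ref{pr:sketch} are proved in Section~\ref{s:routines}.

\subsection{Boosting Property of the Cascade}

The boosting theorem of \cite{cabs} compares two upper bounds, under assumptions on the cluster sizes and on $\|W^\dagger\|_F$. Here we bound the final error itself. With $\sigma_t$ denoting singular values, define
\begin{equation}\label{eq:psi}
\Psi_\lambda(M)=\sum_t\min\{\sigma_t(M)^2,\lambda\}=\min_{M'}\big(\|M-M'\|_F^2+\lambda\rank M'\big).
\end{equation}
Note that $\Psi_\lambda(M)\le\sqrt\lambda\|M\|_*$, where $\|\cdot\|_*$ is the nuclear norm. Let $e^r_k$ and $e^c_k$ be the optimal $k$-means errors of the rows of $P$ and $Q$, with unrestricted centers.

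\begin{theorem}\label{th:two}
There is an absolute constant $c$ with the following property. Let $A$ have max-norm at most $\theta$, and let $\lambda=\theta^2mn/s^2$. With probability at least $9/10$, Algorithm~1 reads at most $cs$ rows and columns in two looks, takes $\OO((m+n)s^6)$ time, and returns a factored matrix $\hat A$ of rank at most $cs$ with
\[
\|A-\hat A\|_F^2\le c\,\Psi_\lambda(A)=c\min_{k\ge0}\Big(\|A-A_{(k)}\|_F^2+\frac{k\theta^2mn}{s^2}\Big).
\]
On that event, for every $k\ge1$ and every embedding with squared row norms at most $\theta$,
\begin{equation}\label{eq:blind}
\|A-\hat A\|_F^2\le c\Big(\frac{\theta\sqrt{mn}}{s}\sqrt{e^r_ke^c_k}+\frac{2k\theta^2mn}{s^2}\Big).
\end{equation}
\end{theorem}

The proof is in Section~\ref{s:p2}. The algorithm is told neither $k$ nor the embedding.

\section{Lower Bounds}

Let $\mathcal{A}(k,\eta)$ be the class of $m\times n$ matrices that have an embedding with squared row norms at most $\theta$, $e^r_k\le\eta\theta m$ and $e^c_k\le\eta\theta n$. On this class, one look achieves squared error $\OO(\theta^2mn/s)$ by Proposition~\ref{pr:pilot}. Two looks achieve $\OO(\theta^2mn(\eta/s+k/s^2))$ by (\ref{eq:blind}). Both rates are optimal.

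\begin{theorem}\label{th:low}
Let $2\le k\le s$ and $0\le\eta\le1$, and let $10s$ divide $m$ and $n$. Consider a randomized algorithm that reads at most $s$ rows and columns in total and returns a matrix $\hat A$ of any rank.

\noindent\emph{(a)} If it uses one look, then for some $A\in\mathcal{A}(2,0)$, with probability at least $2/5$,
\[
\|A-\hat A\|_F^2\ge\frac{\theta^2mn}{20s}.
\]
\emph{(b)} Whatever the number of looks, for some $A\in\mathcal{A}(k,\eta)$, with probability at least $2/5$,
\[
\|A-\hat A\|_F^2\ge\frac{\theta^2mn}{600}\Big(\frac\eta s+\frac k{s^2}\Big).
\]
\end{theorem}

The proof is in Section~\ref{s:p3}. For fixed $k$ and $\eta\le k/s$, the second look thus changes the optimal rate from $1/s$ to $1/s^2$.

\section{Conclusion and Future Work}

We have determined the optimal order of the sketching error in terms of encoding errors, when one is given the landmarks, the full encoding, or only the scale $\theta$. These are theoretical results: the constants and the factor $s^6$ are large, and we report no experiments. A faster pilot would be needed in practice. Theorem~\ref{th:low} concerns access to whole rows and columns, and it matches (\ref{eq:blind}) when $e^r_k/m$ and $e^c_k/n$ share a common bound. We leave open the optimal two-look rate when their bounds are very different.

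\section{Proof of Theorem~\ref{th:enc}}\label{s:p1}

Let $X\in\{0,1\}^{m\times k}$ and $Y\in\{0,1\}^{n\times k}$ be the indicator matrices of $f$ and $g$.

\paragraph{Part (a).} For each $i$, choose $\hat f(i)\in\I$ to minimize $\|C_{[i,:]}-C_{[\hat f(i),:]}\|_\infty$. Let $\hat X$ be the indicator matrix of $\hat f$, and put $U=C^\dagger\hat X$. This takes $\OO(mk^2)$ time. We use only the inequalities
\[
|A_{ij}-A_{i'j}|\le\sqrt\theta\|p_i-p_{i'}\|,\qquad|A_{ij}-A_{ij'}|\le\sqrt\theta\|q_j-q_{j'}\| .
\]
Since $f(i)$ is a candidate, the minimum defining $\hat f(i)$ is at most $\sqrt\theta a_i$. Therefore
\[
|A_{ij}-A_{\hat f(i)j}|\le|A_{ij}-A_{ig(j)}|+|A_{ig(j)}-A_{\hat f(i)g(j)}|+|A_{\hat f(i)g(j)}-A_{\hat f(i)j}|\le\sqrt\theta(a_i+2b_j).
\]
As $(a_i+2b_j)^2\le5(a_i^2+b_j^2)$, we get $\|A-\hat XR\|_F^2\le5\theta(ne^r+me^c)$. Also $\|(I-CC^\dagger)A\|_F^2\le\|A-CY^\top\|_F^2\le\theta me^c$. Now (\ref{eq:a}) follows from the orthogonal decomposition
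\[
A-CUR=(I-CC^\dagger)A+CC^\dagger(A-\hat XR).
\]

\paragraph{Part (b).} By (\ref{eq:E}), $A-E=XR+(C-XW)Y^\top$ is known and has rank at most $2k$. A row or column of $E$ is thus obtained from the same row or column of $A$. Return $\hat A=(A-E)+\mathtt{pilot}(E,a,b,s)$. Proposition~\ref{pr:pilot} applies by (\ref{eq:E}), with $\|a\|^2=e^r$ and $\|b\|^2=e^c$.

\paragraph{Part (c).} Take scalar embeddings, with $p_i=0$ on $\I$ and $p_i=\delta\in(0,\sqrt\theta]$ elsewhere. Fix $q_j\in\{\pm\sqrt\theta\}$ on $\J$ so that both signs occur, and let $q_j=\zeta\sqrt\theta$ elsewhere, where $\zeta=\pm1$. Nearest-representative labels give $e^c=0$ and $e^r=(m-k)\delta^2$. The two choices of $\zeta$ give the same $C$ and $R$, but matrices at distance $2\sqrt{\theta(n-k)e^r}$. On one of them the squared error is at least $\theta ne^r/2$. Transposing shows that the term $\theta me^c$ is also needed.

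For the second claim, let each of $P$ and $Q$ consist of $\delta I_{2r}$ followed by zero rows, and take zero rows as landmarks. Then $e^r=e^c=2r\delta^2$, and $\|A-A_{(r)}\|_F^2=r\delta^4=e^re^c/(4r)$. \qed

\paragraph{Remark on the pseudo-skeleton.} Suppose $W\ne0$. Put $Z_r=P_{[\I,:]}$, $Z_c=Q_{[\J,:]}$, $E_P=P-XZ_r$, $E_Q=Q-YZ_c$ and $\Pi=Z_c^\top W^\dagger Z_r$. Expanding $P(I-\Pi)Q^\top$ gives
\[
A-CW^\dagger R=X(I-WW^\dagger)Z_rE_Q^\top+E_PZ_c^\top(I-W^\dagger W)Y^\top+E_P(I-\Pi)E_Q^\top .
\]
Here $\|X\|_2,\|Y\|_2\le\sqrt T$ and $\|Z_r\|_2,\|Z_c\|_2\le\sqrt{k\theta}$. Since $\Pi$ is a nonzero idempotent, $\|I-\Pi\|_2\le\|\Pi\|_2$. Hence
\[
\|A-CW^\dagger R\|_F\le\sqrt{2k\theta T}\sqrt{e^r+e^c}+k\theta\|W^\dagger\|_2\sqrt{e^re^c}.
\]

\section{Analysis of the Two Routines}\label{s:routines}

For independent $N_i\sim\Poi(\pi_i)$, let $N^{+i}$ be $N$ with its $i$th count increased by one. Shifting the summation index gives the standard identity
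\begin{equation}\label{eq:mecke}
\E[N_i\,\phi(N)]=\pi_i\,\E[\phi(N^{+i})]\qquad\text{for every function }\phi\ge0.
\end{equation}
We first prove a covariance estimate. It is related to the leave-one-out bound of Mourtada and Rosasco \cite[Lemma~2]{mr}, but it allows weights and needs no uniform bound on the vectors.

\begin{prop}\label{pr:cov}
For finitely many vectors $x_i$, let $\Sigma=\lambda I+\sum_ix_ix_i^\top$, $\hat\Sigma=\lambda I+\sum_i(N_i/\pi_i)x_ix_i^\top$ and $\beta_i=1+\|x_i\|^2/(\lambda\pi_i)$. For all fixed $w_i\ge0$,
\[
2\,\E\sum_iw_i\,x_i^\top\hat\Sigma^{-1}x_i\le\sum_i(1+w_i)^2\beta_i^2\;x_i^\top\Sigma^{-1}x_i .
\]
\end{prop}

\begin{proof}
Put $H=\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2}$, $u_i=\Sigma^{-1/2}x_i$ and $V=\sqrt\lambda\,\Sigma^{-1/2}$. Then $0\prec H\preceq\Sigma/\lambda$, and
\[
V^2+\sum_iu_iu_i^\top=I,\qquad H^{-1}=V^2+\sum_i\frac{N_i}{\pi_i}u_iu_i^\top .
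\]
By the Sherman--Morrison formula, replacing $N$ by $N^{+i}$ divides $Hu_i$ by $1+u_i^\top Hu_i/\pi_i$. This number is at most $\beta_i$, because $\hat\Sigma\succeq\lambda I$. Expanding $\tr H=\tr(HH^{-1}H)$ and using (\ref{eq:mecke}),
\[
\E\tr H\ge\E\|HV\|_F^2+\sum_i\beta_i^{-2}\,\E\|Hu_i\|^2 .
\]
Completing squares gives
\begin{align*}
\|HV\|_F^2&\ge2\tr(HV^2)-\tr V^2,\\
\beta_i^{-2}\|Hu_i\|^2&\ge2(1+w_i)u_i^\top Hu_i-(1+w_i)^2\beta_i^2\|u_i\|^2 .
\end{align*}
Substitute these and use $\tr(HV^2)+\sum_iu_i^\top Hu_i=\tr H$. We obtain
\[
\E\tr H-\tr V^2+2\,\E\sum_iw_iu_i^\top Hu_i\le\sum_i(1+w_i)^2\beta_i^2\|u_i\|^2 .
\]
Finally, $H\succeq2I-H^{-1}$ and $\E H^{-1}=I$, so $\E\tr H\ge\tr I\ge\tr V^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:sketch}]
Condition on $\tilde C$. Put $z_i=\Gamma^\top c_i$ and $\alpha_i=(1+h_i)^{-2}$. By convexity and $1-\alpha_i\le2h_i$,
\begin{equation}\label{eq:fw}
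\|d_i-\alpha_iz_i\|^2\le\alpha_i\|d_i-z_i\|^2+2h_i\|d_i\|^2 .
\end{equation}
By Sherman--Morrison, replacing $N$ by $N^{+i}$ divides the residual $d_i-z_i$ by $1+h_i$. So (\ref{eq:mecke}) gives
\begin{align*}
\E_N\sum_i\alpha_i\|d_i-z_i\|^2&=\E_N\sum_i\frac{N_i}{\pi_i}\|d_i-\Gamma^\top c_i\|^2\\
&\le\min_{\Gamma'}\big(\|D-\tilde C\Gamma'\|_F^2+\lambda\|\Gamma'\|_F^2\big)
=\lambda\tr\big(D^\top(\tilde C\tilde C^\top+\lambda I)^{-1}D\big).
\end{align*}
The inequality holds because $\Gamma$ minimizes the sampled ridge objective, whose mean at each fixed $\Gamma'$ is the full objective. Apply Proposition~\ref{pr:cov} to the columns of $D$, with rates $\rho_j$ and weights $1$. It shows that the mean of the last expression over $\tilde C$ is at most $2\lambda\sum_j(1+\kappa'_j)^2\tau'_j$.

The second terms of (\ref{eq:fw}) sum to $2\lambda\sum_i\kappa_ic_i^\top\hat\Sigma^{-1}c_i$. Apply Proposition~\ref{pr:cov} to the $c_i$, with weights $\kappa_i$. The conditional mean of this sum is at most
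\begin{equation}\label{eq:second}
\lambda\sum_i(1+\kappa_i)^2\,\phi_i\,\psi_i(\tilde C\tilde C^\top),
\end{equation}
where $\phi_i=\big(1+\|c_i\|^2/(\lambda\pi_i)\big)^2$ and $\psi_i(S)=1-\lambda[(S+\lambda I)^{-1}]_{ii}$.

It remains to average over $N'$. The variable $\|c_i\|^2/(\lambda\pi_i)=\sum_jN'_jD_{ij}^2/(\lambda\pi_i\rho_j)$ has coefficients in $[0,1]$, mean $\kappa_i$ and variance at most $\kappa_i$. Hence
\[
\E\phi_i\le(1+\kappa_i)^2+\kappa_i\le\tfrac54(1+\kappa_i)^2 .
\]
Increasing one count $N'_j$ by one multiplies $\phi_i$ by at most $4$, so (\ref{eq:mecke}) gives $\E[\phi_i\tilde C\tilde C^\top]\preceq4\,\E[\phi_i]\,DD^\top$. On positive semi-definite matrices, $\psi_i$ is concave and increasing, with $\psi_i(0)=0$. Jensen's inequality for the measure with density $\phi_i/\E\phi_i$ yields
\[
\E[\phi_i\psi_i(\tilde C\tilde C^\top)]\le\E[\phi_i]\,\psi_i(4DD^\top)\le4\,\E[\phi_i]\,\tau_i\le5(1+\kappa_i)^2\tau_i .
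\]
Inserting this into (\ref{eq:second}) completes the proof.
\end{proof}

We will use Proposition~\ref{pr:sketch} together with
\begin{equation}\label{eq:tau}
\lambda\sum_i\tau_i=\lambda\sum_j\tau'_j=\sum_t\frac{\lambda\sigma_t(D)^2}{\lambda+\sigma_t(D)^2}\le\Psi_\lambda(D).
\end{equation}

\begin{prop}\label{pr:online}
If $K_{uv}=\langle x_u,y_v\rangle$ for vectors of norm at most one, then the predictor of Section~\ref{s:pilot} is well defined, takes $\OO(s^4)$ time, and satisfies $\sum_{u,v}(K_{uv}-\hat K_{uv})^2\le70s$.
\end{prop}

\begin{proof}
Let $G^*$ be the Gram matrix of $x_1,\dots,x_s,y_1,\dots,y_s$ with its diagonal entries replaced by $2$. Then $G^*\succeq I$, and $G^*_{[e,e]}=S$ at every step. For positive definite matrices of order $d$, put
\[
\mathcal D(G_1,G_2)=\tr(G_1G_2^{-1})-\log\det(G_1G_2^{-1})-d\ge0 .
\]
Initially $\mathcal D(G^*,2I)=2s\log2-\log\det G^*\le2s\log2$.

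Let $G'$ be the result of update (\ref{eq:upd}). The update leaves the block of $G^{-1}$ complementary to $e$ unchanged. It changes the Schur complement of that block from $(G_{[e,e]})^{-1}$ to $S^{-1}$. Thus $G'\succ0$ and $\det G'/\det G=\det S/\det G_{[e,e]}$. Also $\tr(G^*(G^{-1}-G'^{-1}))=\tr(S(G_{[e,e]})^{-1})-2$. Consequently
\[
\mathcal D(G^*,G)-\mathcal D(G^*,G')=\mathcal D(S,G_{[e,e]})=\chi(\mu_1)+\chi(\mu_2),
\]
where $\chi(\mu)=1/\mu+\log\mu-1\ge0$ and $\mu_1,\mu_2$ are the eigenvalues of $S^{-1/2}G_{[e,e]}S^{-1/2}$.

Let $\delta=|K_{uv}-\hat K_{uv}|\le2$. Clipping cannot increase the error, and $\|S\|_2\le3$, so $\delta\le\|G_{[e,e]}-S\|_2\le3\max_t|\mu_t-1|$. The function $\chi$ increases as $\mu$ moves away from $1$, and $|\chi'(\mu)|\ge\frac9{25}|\mu-1|$ on $[\frac13,\frac53]$. Hence the potential drops by at least $\frac9{50}(\delta/3)^2=\delta^2/50$. Summing gives $\sum\delta^2\le100s\log2\le70s$. Each of the $s^2$ updates has rank at most two and costs $\OO(s^2)$ time.
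\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:pilot}]
Put $\gamma=\|a\|\|b\|$, so that $\|M\|_*\le\gamma$ and $\lambda=\gamma^2/s^2$. Draw a test pair $(i,j)$ with probability $a_i^2b_j^2/\gamma^2$, independently of step 1. After the replacement in step 2, the two index lists have their original joint law and are independent of $(u,v)$. Proposition~\ref{pr:online} therefore gives
\[
\E\|M-B\|_F^2=\gamma^2\,\E(K_{uv}-\hat K_{uv})^2\le\gamma^2\cdot\frac{70s}{s^2}=\frac{70\gamma^2}{s}.
\]
Since $|B_{ij}|\le a_ib_j$, the rates in step 3 satisfy $B_{ij}^2\le\lambda\pi_i\rho_j$ and $\kappa_i,\kappa'_j\le1$. By Proposition~\ref{pr:sketch} and (\ref{eq:tau}), $\E[\|B-\hat B\|_F^2\mid B]\le88\,\Psi_\lambda(B)$. By (\ref{eq:psi}),
\[
\Psi_\lambda(B)\le2\|M-B\|_F^2+2\Psi_\lambda(M),\qquad\Psi_\lambda(M)\le\sqrt\lambda\,\gamma=\gamma^2/s .
\]
Thus $\E\|B-\hat B\|_F^2\le88\cdot142\,\gamma^2/s$. Since $\hat M$ is a best rank-$s$ approximation of $\hat B$,
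\[
\|M-\hat M\|_F\le2\|M-\hat B\|_F+\|M-M_{(s)}\|_F ,
\]
and $\|M-M_{(s)}\|_F^2\le\sigma_{s+1}(M)\|M\|_*\le\gamma^2/s$. Minkowski's inequality now gives the error bound, because $(2\sqrt{70}+2\sqrt{88\cdot142}+1)^2<c_0$.

If step 3 makes $t$ draws, the routine takes $\OO((m+n)(s+ts^4+t^2)+t^3)$ time, including the SVD of the factored matrix $\hat B$. As $t\sim\Poi(2s^2)$, the mean is $\OO((m+n)s^6)$.
\end{proof}

\section{Proof of Theorem~\ref{th:two}}\label{s:p2}

We have $|A_{ij}|\le\theta$ and $\|A\|_*\le\theta\sqrt{mn}=s\sqrt\lambda$, so $\Psi_\lambda(A)\le s\lambda$. Proposition~\ref{pr:pilot} gives $\E\|A-A^0\|_F^2\le c_0s\lambda$. By Markov's inequality, with probability at least $1-2/40$ the pilot takes $\OO((m+n)s^6)$ time and satisfies $\|A-A^0\|_F\le\Delta$. Condition on such a run of the pilot. Then $L$ and $D=A-L$ are fixed, while $\xi,\xi'$ keep their laws.

\paragraph{The truncated pilot.} Let $\ell^*$ be the number of singular values of $A$ exceeding $\sqrt\lambda$. Then
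\[
\|A-A_{(\ell^*)}\|_F^2+\lambda\ell^*=\Psi_\lambda(A)\le s\lambda\le\Delta^2 .
\]
Hence $\|A^0-A_{(\ell^*)}\|_F\le2\Delta$. It follows that $\rank L\le\ell^*\le s$ and $\|D\|_F\le3\Delta$. Taking $M'=A_{(\ell^*)}-L$ in (\ref{eq:psi}) gives
\begin{equation}\label{eq:psiD}
\Psi_\lambda(D)\le\|A-A_{(\ell^*)}\|_F^2+2\lambda\ell^*\le2\Psi_\lambda(A).
\end{equation}
Let $\Omega$ be the partial isometry in the polar decomposition of $L$, so that $\|\Omega\|_F^2=\rank L$. Then
\[
\|L\|_*=\langle\Omega,A-D\rangle\le\|A\|_*+\sqrt s\,\|D\|_F=\OO(s\sqrt\lambda).
\]
Therefore $\sum_i\pi^0_i=\sum_j\rho^0_j=s+\|L\|_*/\sqrt\lambda=\OO(s)$.

\paragraph{The rates.} The SVD of $L$ and Cauchy--Schwarz give $L_{ij}^2\le[(LL^\top)^{1/2}]_{ii}[(L^\top L)^{1/2}]_{jj}$. Also $\theta^2=\lambda(s/m)(s/n)$. A second application of Cauchy--Schwarz yields
\begin{equation}\label{eq:flat}
\max\{D_{ij}^2,\bar F_{ij}^2\}\le(\theta+|L_{ij}|)^2\le\lambda\pi_i^0\rho_j^0\le\lambda\pi_i\rho_j .
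\end{equation}
So the hypothesis of Proposition~\ref{pr:sketch} always holds in step 4. The value $\bar L_{ij}$ lies between $A_{ij}$ and $L_{ij}$, whence
\begin{equation}\label{eq:split}
F_{ij}^2+\bar F_{ij}^2\le D_{ij}^2\le2(F_{ij}^2+\bar F_{ij}^2).
\end{equation}
The left inequality gives $\E\sum_i\pi_i\le\sum_i\pi_i^0+\|D\|_F^2/\lambda=\OO(s)$, and likewise for $\rho$. Thus the sum of all the counts $\xi,\xi',\omega,\omega'$ and the counts $N,N'$ of step 4 has mean $\OO(s)$.

\paragraph{Undersampled rows and columns.} Fix $i$ and write $\pi_i=\pi_i^0(1+Z)$. The variable $Z$ is a linear combination of independent Poisson counts. Its coefficients lie in $[0,4]$, by $F_{ij}^2\le4\theta^2$, $\pi_i^0\ge s/m$ and (\ref{eq:flat}). Its mean is
\[
t=\frac{\|F_{[i,:]}\|^2+\|\bar F_{[i,:]}\|^2}{\lambda\pi_i^0},
\]
and (\ref{eq:split}) gives $\kappa_i\le2t/(1+Z)$. The Poisson Laplace transform and $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give $\E e^{-Z/8}\le e^{-t/8+t/32}$. Hence $\Pr(Z<t/2)\le e^{-t/32}$. When $Z\ge t/2$ we have $\kappa_i\le4$, so
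\[
\E(1+\kappa_i)^4\le5^4+\sup_{t\ge0}(1+2t)^4e^{-t/32}=:c_1<\infty .
\]
By symmetry, the same bound holds for each $\kappa'_j$.

\paragraph{The error.} The scores $\tau_i,\tau'_j$ depend only on the fixed matrix $D$. Apply Proposition~\ref{pr:sketch} given the rates, and then average over the rates. With (\ref{eq:tau}) and (\ref{eq:psiD}),
\[
\E\|A-\hat A\|_F^2=\E\|D-\hat D\|_F^2\le7c_1\Psi_\lambda(D)\le14c_1\Psi_\lambda(A).
\]
Apply Markov's inequality to this error and to the sum of the counts, each with failure probability $1/40$. The total failure probability is at most $1/10$. When the counts sum to $\OO(s)$, the number of rows and columns read and the rank of $\hat A$ are $\OO(s)$, and steps 2--4 take $\OO((m+n)s^2+s^3)$ time.

Finally, write $P=P_0+E_P$ and $Q=Q_0+E_Q$, where $P_0,Q_0$ replace each row by its optimal $k$-means center. Then $A-E_PE_Q^\top=P_0Q^\top+E_PQ_0^\top$ has rank at most $2k$. By (\ref{eq:psi}),
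\[
\Psi_\lambda(A)\le2k\lambda+\Psi_\lambda(E_PE_Q^\top)\le2k\lambda+\sqrt\lambda\,\|E_P\|_F\|E_Q\|_F=2k\lambda+\sqrt{\lambda e^r_ke^c_k}.
\]
This proves (\ref{eq:blind}). \qed

\section{Proof of Theorem~\ref{th:low}}\label{s:p3}

By averaging, it suffices to treat deterministic algorithms on a random input. Split the rows into $h=10s$ equal groups, and likewise the columns. Both parts use one observation. If two equally likely inputs give the same observations and are at Frobenius distance at least $2d$, then the error is at least $d$ on one of them.

\paragraph{Part (a).} Choose a row group uniformly. Let $p_i=\sqrt\theta$ on this group and $p_i=0$ elsewhere. Let $q_j=\pm\sqrt\theta$ with independent uniform signs. Then $A\in\mathcal A(2,0)$. With probability at least $9/10$, the algorithm reads no row of the chosen group. In that case, flipping the signs of all unread columns preserves the observations and the input law. There are at least $n/2$ such columns, so we may take $d^2=\theta^2(m/h)(n/2)=\theta^2mn/(20s)$. The error is at least $d$ with probability at least $9/20$.

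\paragraph{Part (b).} Let $\ell=k-1+\lfloor\eta s\rfloor$. Then $1\le\ell<h$ and $3\ell\ge\ell+2\ge k+\eta s$. Choose $x\in\{0,\pm1\}^h$ uniformly among vectors with $\ell$ nonzero coordinates. Let $v_1,\dots,v_h$ be orthonormal. Give the rows of group $t$ the embedding $\sqrt\theta|x_t|v_t$, and the columns of group $t$ the embedding $\sqrt\theta x_tv_t$. Then $A$ is block diagonal, with constant value $\theta x_t$ on block $t$. Using zero and $k-1$ of the nonzero embedding vectors as centers gives $e^r_k\le\eta s\theta m/h$ and $e^c_k\le\eta s\theta n/h$. Hence $A\in\mathcal A(k,\eta)$.

Each row or column reveals one coordinate of $x$. By exchangeability, the values of adaptively chosen distinct coordinates have the same joint law as $x_1,x_2,\dots$. The expected number of nonzero coordinates found is therefore at most $s\ell/h=\ell/10$. With probability at least $4/5$, at least $\ell/2$ of them remain unseen. Flipping all the unseen signs preserves the observations and the input law, so we may take
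\[
d^2=\frac\ell2\cdot\frac{\theta^2mn}{h^2}\ge\frac{\theta^2mn}{600}\cdot\frac{k+\eta s}{s^2}.
\]
The error is at least $d$ with probability at least $2/5$. \qed

\end{document}
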